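# The Power of Preemption in Parallel Machine Scheduling with Several Resources per Job

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the total completion time on $m\ge2$ identical machines when each job needs the exclusive use of at most $q$ resources. Janssen et al. proved that preemption does not help if $q=1$. We determine, up to a factor $q^{o(1)}$, how much it can help for larger $q$. Standard arguments show that forbidding preemption increases the optimum by a factor $O(\min\{q,\log m\})$. Our main result is a probabilistic construction of instances, without weights, release dates or precedence constraints, on which the factor is $\Omega(\min\{q/2^{O(\sqrt{\log q})},\log m\})$. Hence the worst-case factor is $q^{1-o(1)}$ if the number of machines is unrestricted, and it is $\Theta(\log m)$ if $q\ge(\log m)^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

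## 1 Introduction

This paper concerns jobs that need, besides one of $m$ identical machines, at most $q$ auxiliary resources each. A resource serves one job at a time, and the objective is the sum of the completion times. Janssen et al. [12] write this problem as $P|\mathit{partition}(q)|\sum_jC_j$ in the three-field notation. We ask how much the optimum can decrease when jobs may be interrupted. The largest possible ratio between the non-preemptive and the preemptive optimum is known as the *power of preemption*.

The case $q=1$ comes from photolithography, where the resource of a job is the reticle that carries its pattern. The main structural result of [12, Theorem 11] is that preemption is of no use in this case. From it, Janssen et al. deduce that an optimal schedule processes the jobs of each resource from short to long, and their analysis of the shortest processing time rule rests on that order. For $q\ge2$ they prove $\mathcal{NP}$-hardness. One may still hope that an approximate version of their structural result holds, with a loss that is constant or grows slowly with $q$.

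Results for other models support this hope. On identical machines, preemption does not reduce the total completion time of independent jobs (McNaughton [14]) or of chains (Du et al. [4]). For independent jobs, its power is bounded by a constant on uniform machines (Epstein et al. [5]) and on unrelated machines (Sitters [16]). The same is true for the makespan on unrelated machines (Correa et al. [3]).

Our problem is also a case of scheduling with a conflict graph, see Tellache et al. [17]. Every conflict graph arises if $q$ is unbounded, by taking one resource per edge. With sufficiently many machines this is the sum multicoloring problem of Bar-Noy et al. [1], who study both the preemptive and the non-preemptive version. Halldórsson et al. [11] give a constant-factor approximation for the non-preemptive version with fixed $q$, and Gandhi et al. [7] give an $O(q)$-approximation.

The total load of a resource can underestimate the length of a schedule by a factor of order $q$: let the jobs be the lines of a projective plane and the resources its points. However, such examples are equally hard for preemptive schedules. We are not aware of an earlier lower bound on the power of preemption for this problem that is polynomial in $q$.

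We show that the hope above is unfounded. We first record the upper bound $O(\min\{q,\log m\})$, which follows from known techniques. The next three sections contain the main result (Theorem 16). For every power of two $K\ge128$, we construct an instance with $4^K$ machines and $K\cdot2^{O(\sqrt{\log K})}$ resources per job on which preemption gains a factor $K/512$. Thus the exponent of $q$ in the upper bound cannot be lowered, and the term $\log m$ is tight up to a constant. The construction starts from $K$ classes of jobs that can all run together preemptively, while only a constant number of them can do so otherwise. In its direct form it needs exponentially many resources per job. We reduce this number with an equality test based on Behrend's spheres [2] inside each class, and with sparse random tests between the classes.

## 2 Definitions

There are $m\ge2$ identical machines and a set $J$ of $n$ jobs, all available at time $0$. Job $j$ has processing time $p_j>0$, and $C_j$ is its completion time in a given schedule. Time intervals are half-open, logarithms have base 2, and $[k]=\{1,\dots,k\}$.

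**Definition 1.** Under the constraint $\mathit{partition}(q)$, with $q\ge1$, every job *uses* a set of at most $q$ resources. Two jobs that use a common resource may not be in process at the same time.

In a preemptive schedule a job may be interrupted and resumed on any machine, but it is never on two machines at once. An interrupted job releases its resources. We write $\mathrm{OPT}$ and $\mathrm{OPT}_{\mathit{prmp}}$ for the optimal values of $\sum_jC_j$ without and with preemption.

**Definition 2.** The *power of preemption* $\Pi(q,m)$ is the supremum of $\mathrm{OPT}/\mathrm{OPT}_{\mathit{prmp}}$ over all instances of $P|\mathit{partition}(q)|\sum_jC_j$ with $m$ machines.

In this notation, the theorem of Janssen et al. states that $\Pi(1,m)=1$.

## 3 Problem Properties

We start with a small example, which shows that one job with a second resource is enough to make preemption useful. We then bound the possible gain from above.

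> **Example 1 (Preemption helps for $q=2$).** Take two machines and three jobs with $p_1=1$, $p_2=2$ and $p_3=4$. Job 1 uses one resource, job 3 uses another, and job 2 uses both. Process jobs 1 and 3 in $[0,1)$, job 2 in $[1,3)$ and the rest of job 3 in $[3,6)$. This has value $10$. Without preemption, the set of jobs that precede job 2 is $\emptyset$, $\{1\}$, $\{3\}$ or $\{1,3\}$, and the best values are $11$, $11$, $17$ and $11$.

The upper bound combines list scheduling (Garey and Graham [8]), grouping by length (as in [1]) and phases of doubling length (Hall et al. [10]).

**Lemma 3.** *If a set of jobs has a preemptive schedule of length $T$, then it has a non-preemptive schedule of length at most $(q+1)T$.*

*Proof.* Start a job whenever a machine and all its resources are free. While job $j$ waits, either all machines are busy or another job holds one of its resources. The first happens for at most $T$ time units, since the total processing time is at most $mT$. The second happens for at most $T-p_j$ time units per resource. Hence $C_j\le T+q(T-p_j)+p_j\le(q+1)T$. ∎

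**Lemma 4.** *If $N$ jobs have a preemptive schedule of length $T$, then at least $3N/4$ of them can be processed without preemption within time $(1+7\lceil\log 8m\rceil)T$.*

*Proof.* Discard the jobs longer than $8mT/N$, of which there are at most $N/8$. Process the jobs of length at most $T/N$ one after another, in time at most $T$. Divide the remaining jobs into at most $\lceil\log8m\rceil$ nonempty classes, each with lengths in an interval $(p/2,p]$. Note that $p<2T$.

For one such class, draw $\lceil5T/p\rceil$ independent uniform times from $[0,T)$. For each drawn time, open a slot of length $p$. Process in it those jobs of the class that the preemptive schedule runs at that time and that have not been processed yet. This is feasible and takes less than $7T$ time. A job is missed with probability at most $(1-p/(2T))^{5T/p}\le e^{-5/2}<1/8$. So some outcome misses at most one eighth of the class. ∎

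**Theorem 5.** $\Pi(q,m)\le8\min\{q+1,\ 1+7\lceil\log8m\rceil\}$.

*Proof.* Let $\mu$ be the minimum in the statement. Take a preemptive schedule with completion times $C_j^*$, scaled so that the smallest equals $1$. For $i\ge0$, let $a_i$ be the number of jobs with $2^{i-1}<C^*_j\le2^i$.

We build a non-preemptive schedule in phases $i=0,1,\dots$ of length $\mu2^i$. Let $b_i$ be the number of jobs with $C_j^*\le2^i$ that are unprocessed when phase $i$ starts. By Lemmas 3 and 4, three quarters of them can be processed in this phase. Hence $b_0=a_0$ and $b_i\le a_i+b_{i-1}/4$, so $b_i\le\sum_{k\le i}4^{k-i}a_k$. In particular, every job is eventually processed. Phase $i$ ends before time $\mu2^{i+1}$, and therefore
$$\sum_jC_j\le2\mu\sum_i2^ib_i\le4\mu\sum_k2^ka_k\le8\mu\sum_jC_j^*.\qquad∎$$

## 4 Cells and lanes

By Theorem 5, an instance with ratio of order $K$ needs exponentially many machines. In this section we define the jobs of such an instance, and in the next two its resources. Fix a power of two $K\ge128$ and put
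$$T=2^{3K},\qquad Z=\frac{KT}{128},\qquad h=4K,\qquad D=\log h,\qquad M=h^D=2^{D^2}.$$
A preemptive schedule will finish all jobs by time $T$, while no non-preemptive schedule will finish half of them by time $Z/2$.

Let $F$ be the field with $2^K$ elements and let $V=F^3$, so $|V|=T$. Choose distinct $\alpha_1,\dots,\alpha_K\in F$. For $c\in[K]$, choose an additive subgroup $W_c$ of $F$ of size $2^c$ and let
$$U_c=\{(w,\alpha_cw,\alpha_c^2w): w\in W_c\}.$$

**Definition 6.** A *cell of level $c$* is a coset of $U_c$ in $V$.

The cells of level $c$ partition $V$ into $T/2^c$ sets of size $2^c$.

**Lemma 7.** *Two cells of different levels have at most one common point. If three cells of three different levels intersect pairwise, then they have a common point.*

*Proof.* Any three of the vectors $(1,\alpha_c,\alpha_c^2)$ are linearly independent over $F$. So the sum of any two or three of the groups $U_c$ is direct, which gives the first claim. For the second, take $x\in A\cap A'$, $y\in A'\cap A''$ and $z\in A''\cap A$. The terms of $(x-y)+(y-z)+(z-x)=0$ lie in the groups of $A'$, $A''$ and $A$, respectively. Hence all three are zero. ∎

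Since jobs have no weights, every level must contain the same number of jobs. We therefore make more copies of the larger cells. Let $G=\mathbb F_2^D$, so that $|G|=h$ and $|G^D|=M$.

**Definition 8.** A *lane* is a triple $L=(c,g,u)$ with $c\in[K]$, $g\in[2^c]$ and $u\in G^D$. It has *level* $c$, *block* $(c,g)$ and *position* $u$. For every lane $L$ and every cell $A$ of the same level $c$ there is a job $(L,A)$ with processing time $2^c$.

Level $c$ has $M_c=2^cM$ lanes and $MT$ jobs. Thus
$$n=KMT=128MZ.\tag{1}$$

The intended preemptive schedule, which we call the *planted schedule*, has one machine for each lane. It identifies the points of $V$ with the $T$ unit intervals of $[0,T)$, and it processes job $(L,A)$ on machine $L$ during the intervals that belong to $A$. It is feasible if jobs with a common resource always have disjoint cells.

We now measure how far a non-preemptive schedule departs from this behavior. For a job $j$ of level $c$, let $\omega_j=1/M_c$. Note that $\omega_jp_j=1/M$ for every job.

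**Definition 9.** An *aligned schedule* $P$ assigns to each job $j$ in some subset of $J$ an interval $[kp_j,(k+1)p_j)\subseteq[0,Z)$ with $k$ an integer, such that jobs of the same lane do not overlap. It is *feasible* if no two overlapping jobs use a common resource.

For a job $j'$ in $P$ and a level $c$ above that of $j'$, let $\beta_c(j')$ be the sum of $\omega_j$ over all jobs $j$ of level $c$ in $P$ that overlap $j'$ and whose cell is disjoint from that of $j'$. The *mismatch* of $P$ is
$$B(P)=\sum_{j'}\sum_c\beta_c(j').$$

Aligned schedules are not restricted in their number of machines. If two jobs overlap in an aligned schedule, then the interval of the longer one contains that of the shorter one. The next lemma shows that an aligned schedule with many jobs has a large mismatch.

**Lemma 10.** *Every aligned schedule $P$ with $N\ge1$ jobs satisfies*
$$N\le12MZ\left(1+\frac{B(P)}N\right).$$

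*Proof.* Consider the jobs in process at time $t$, and define three sums over them:

- $\rho(t)$ is the sum of $\omega_j$ over all these jobs.
- $\delta(t)$ is the sum of $\omega_j\omega_{j'}$ over unordered pairs with different levels and disjoint cells.
- $\tau(t)$ is the sum of $\omega_j\omega_{j'}\omega_{j''}$ over unordered triples with three different levels and pairwise intersecting cells.

All integrals are taken over $[0,Z)$. Since $\omega_jp_j=1/M$, we have $\int\rho=N/M$ and $\int\delta=B(P)/M$.

Expand $\rho^3$ as a sum over ordered triples, with repetition allowed. Each level contributes at most $1$ to $\rho$, so the triples with two entries of the same level contribute at most $3\rho^2$. The triples with two entries of different levels and disjoint cells contribute at most $6\delta\rho$. The remaining triples contribute $6\tau$. Hence $\rho^3\le3\rho^2+6\delta\rho+6\tau$, and therefore
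$$\rho^2\le6\rho+6\delta+\tau.\tag{2}$$
Indeed, (2) is trivial if $\rho\le6$, and otherwise it follows after division by $\rho$.

Next we bound $\int\tau$. Consider a triple $j,j',j''$ with levels $c>c'>c''$ that is counted at some time. Its contribution to $\int\tau$ is $\omega_j\omega_{j'}\omega_{j''}p_{j''}=\omega_j\omega_{j'}/M$. By Lemma 7, the cell of $j''$ contains the unique common point of the cells of $j$ and $j'$. So $j$, $j'$ and $c''$ determine this cell, and exactly $M_{c''}$ jobs have it. For given $j$ and $j'$, this leaves at most $\sum_{c''<c'}M_{c''}\le Mp_{j'}$ choices of $j''$. Summing over all overlapping pairs with $p_j>p_{j'}$ gives
$$\int\tau\le\sum\omega_j\omega_{j'}p_{j'}\le\frac12\int\rho^2.$$

Integrating (2) now yields $\int\rho^2\le12(N+B(P))/M$. On the other hand, the Cauchy–Schwarz inequality gives $\int\rho^2\ge N^2/(M^2Z)$. The lemma follows. ∎

Suppose that we gave a common resource to every two jobs with disjoint cells. Then every feasible aligned schedule would have mismatch $0$, and by (1) it would contain less than a tenth of the jobs. This takes exponentially many resources per job. The rest of the construction obtains nearly the same effect with $K^{1+o(1)}$ of them.

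## 5 Resources within a level

Our first aim is to force the simultaneous jobs of a block into large groups with a common cell. For this we need a test between $h$ lanes in which any two jobs with different cells conflict. Comparing the names of the cells bit by bit, separately for each pair of lanes, would cost each job on the order of $K^2$ resources. The following lemma lets the same resources serve all pairs.

The lemma is a form of the problem of qualitatively independent partitions, or covering arrays of strength two (see [6]). Gargano, Körner and Vaccaro [9] showed that such sharing is possible when the number of symbols is fixed and the length tends to infinity. We need the number of symbols and the number of bits to be of the same order. We obtain this from the observation, used by Behrend [2], that many points of an integer box lie on one sphere.

**Lemma 11.** *There are sets $S(a,x)$, for $a\in G$ and $x\in\mathbb F_2^h$, each of size at most $h\cdot2^{6\sqrt D+8}$, such that for all $a\ne a'$,*
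$$S(a,x)\cap S(a',y)=\emptyset\iff x=y.$$

*Proof.* Let $r=\lceil\sqrt D\rceil\ge3$ and $X=\{0,\dots,2^r-1\}^{r+3}$. The squared Euclidean norm takes at most $(r+3)4^r$ values on $X$. So one value is taken by at least $2^{r^2}\cdot2^r/(r+3)\ge h$ points. Choose distinct points $b_e\in X$ of equal norm, one for each $e\in G\setminus\{0\}$. Then
$$\langle b_e,\,b_e-b_{e'}\rangle=\tfrac12\|b_e-b_{e'}\|^2>0\qquad\text{for }e'\ne e.\tag{3}$$

Identify the $h$ coordinates of $\mathbb F_2^h$ with distinct points of $X$. A vector $x$ then becomes a function $\mathbb Z^{r+3}\to\mathbb F_2$ that vanishes outside these points. For $i\in X+X$, define the linear map
$$\Lambda_i(x)=\sum_{e\in G\setminus\{0\}}x(i-b_e)\,e\ \in G,$$
and let
$$S(a,x)=\{(i,\,a+\Lambda_i(x)): i\in X+X\}.$$
This set has size $|X+X|\le2^{(r+1)(r+3)}\le2^{D+6\sqrt D+8}$. If $a\ne a'$, then $S(a,x)$ and $S(a',x)$ are clearly disjoint.

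Now let $x\ne y$, and put $z=x+y\neq0$ and $e=a+a'\neq0$. Among the points $v$ with $z(v)=1$, choose one that maximizes $\langle b_e,v\rangle$, and let $i=v+b_e$. For $e'\ne e$, the point $i-b_{e'}=v+b_e-b_{e'}$ has a strictly larger inner product with $b_e$, by (3). So $z$ vanishes there, and $\Lambda_i(z)=z(v)e=e$. This means that $a+\Lambda_i(x)=a'+\Lambda_i(y)$, so the two sets intersect. ∎

A level has at most $T\le2^h$ cells, so we can give its cells distinct names $x_A\in\mathbb F_2^h$. A *line in direction $i$* is a set of $h$ positions in $G^D$ that agree outside coordinate $i$. There are $DM/h$ lines in total. We introduce two kinds of resources.

- **Lane resources.** Every lane has one resource, used by all its jobs.
- **Line resources.** Consider a job with block $(c,g)$, position $u=(u_1,\dots,u_D)$ and cell $A$. For each $i\in[D]$, let $\ell$ be the line through $u$ in direction $i$. The job uses the resources $(c,g,\ell,s)$ for all $s\in S(u_i,x_A)$.

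By Lemma 11, two jobs of one block share a resource if their positions lie on a common line and their cells differ.

**Definition 12.** A *squad* in an aligned schedule is a set of exactly $h$ jobs with the same block, the same cell and the same interval. A *pattern* is an aligned schedule whose jobs can be partitioned into squads.

**Lemma 13.** *Every feasible aligned schedule can be turned into a pattern by deleting at most $n/256$ jobs.*

*Proof.* Fix a block of level $c$ and one of the $Z/2^c$ possible intervals. Form disjoint squads from the jobs with this block and interval for as long as possible. Let $Y_A\subseteq G^D$ be the set of positions of the remaining jobs with cell $A$. Then $|Y_A|<h=2^D$.

Suppose that a nonempty set $Y\subseteq G^D$ meets $y_i$ lines in direction $i$. The Loomis–Whitney inequality [13] states that $\prod_{i=1}^Dy_i\ge|Y|^{D-1}$. If $|Y|\le2^D$, the inequality of arithmetic and geometric means then gives
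$$\sum_iy_i\ge D|Y|^{1-1/D}\ge D|Y|/2.$$
By feasibility, each line meets $Y_A$ for at most one cell $A$. Hence $\sum_AD|Y_A|/2\le DM/h$, and at most $2M/h=M/(2K)$ jobs remain.

Level $c$ has $2^c$ blocks, so there are $KZ$ pairs of a block and an interval. Deleting all remaining jobs removes at most $MZ/2=n/256$ of them. ∎

## 6 Resources between levels

The cell and the interval of a squad are shared by $h$ jobs, so a pattern can be described with only $O(D^2)$ bits per job. This allows us to exclude all patterns with a large mismatch by a union bound over a few random tests.

The tests compare symbols of a Reed–Solomon code [15]. Identify the set of positions with the field $\mathbb F_M$, and write field elements as strings of $D^2$ bits. Fix two levels $c>c'$. The group $U_c+U_{c'}$ has at most $T\le M^K$ cosets, so we can assign to them distinct polynomials over $\mathbb F_M$ of degree less than $K$.

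A cell $A$ of level $c$ or $c'$ lies in exactly one of these cosets. We denote its polynomial by $f_A$, leaving the pair $(c,c')$ implicit. Cells $A$ and $A'$ of levels $c$ and $c'$ intersect exactly if they lie in the same coset. Therefore,
$$\begin{aligned}A\cap A'\ne\emptyset&\ \Longrightarrow\ f_A=f_{A'},\\ A\cap A'=\emptyset&\ \Longrightarrow\ f_A(u)=f_{A'}(u)\text{ for fewer than }K=h/4\text{ positions }u.\end{aligned}\tag{4}$$

Let $\lambda=D^2+4$. For all levels $c>c'$, every $k\in[\lambda]$ and every cell $A'$ of level $c'$, we will choose an injection $\phi_{c,k,A'}$ from the lanes of level $c'$ to the lanes of level $c$. We call the lane $\phi_{c,k,A'}(L')$ the *$k$th pointer* of job $(L',A')$ into level $c$. The last kind of resources is defined from these pointers.

- **Pointer resources.** Let $L$ be a lane of level $c$ with position $u$. There is a resource $(L,c',k,i,b)$ for all $c'<c$, $k\in[\lambda]$, $i\in[D^2]$ and $b\in\{0,1\}$. It is used by
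  - the jobs $(L,A)$ for which bit $i$ of $f_A(u)$ equals $b$, and
  - the jobs $(L',A')$ of level $c'$ whose $k$th pointer into level $c$ is $L$ and for which bit $i$ of $f_{A'}(u)$ equals $1-b$.

Thus, if $(L',A')$ has a pointer to $L$ and $f_A(u)\ne f_{A'}(u)$, then $(L',A')$ and $(L,A)$ share a resource.

**Lemma 14.** *For every choice of the injections, the planted schedule is feasible and each job uses at most $K\cdot2^{\gamma\sqrt{\log K}}$ resources, where $\gamma$ is an absolute constant.*

*Proof.* We show that two distinct jobs with a common resource have disjoint cells.

First suppose that they have the same level. It then suffices to show that their cells differ. This is clear if they belong to the same lane. Otherwise the common resource is a line resource, or a pointer resource that both jobs use through their $k$th pointers. In the first case the cells differ by Lemma 11. In the second case they differ because each $\phi_{c,k,A'}$ is injective.

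Now suppose that the levels differ. The common resource is then a pointer resource, so $f_A\ne f_{A'}$, and the cells are disjoint by (4).

A job uses one lane resource, at most $Dh\cdot2^{6\sqrt D+8}$ line resources, and $\lambda D^2$ pointer resources for each of the $K-1$ other levels. Since $h=4K$ and $D=\log K+2$, the bound follows. ∎

**Lemma 15.** *The injections can be chosen such that every feasible pattern $P$ with $N\ge1$ jobs has $B(P)<3N$.*

*Proof.* Choose all injections independently and uniformly at random. The set of patterns and their mismatches do not depend on this choice. Fix a pattern $P$ with $N\ge1$ jobs and $B(P)\ge3N$, together with a partition into squads. We bound the probability that $P$ is feasible.

Let $j'=(L',A')$ be a job of level $c'$ in $P$, and let $c>c'$. Call a lane $L$ of level $c$ with position $u$ *bad for $j'$* if some job $(L,A)$ overlaps $j'$ in $P$ and has $f_A(u)\ne f_{A'}(u)$. If $P$ is feasible, then no job of $P$ has a pointer to a lane that is bad for it.

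Consider the $\beta_c(j')M_c$ jobs of level $c$ that overlap $j'$ and have a cell disjoint from $A'$. They all have the same interval, so they lie in distinct lanes. They also form a union of squads. A squad has one cell and $h$ distinct positions, so by (4) at least three quarters of its lanes are bad for $j'$. Hence at least $\frac34\beta_c(j')M_c$ lanes of level $c$ are bad for $j'$.

Reveal the pointers of the jobs of $P$ one at a time. Given all earlier pointers, a pointer of $j'$ into level $c$ is uniformly distributed over a set of at least $M_c-M_{c'}$ lanes. It therefore avoids the bad lanes with conditional probability at most
$$\frac{\left(1-\frac34\beta_c(j')\right)M_c}{M_c-M_{c'}}\le\frac{e^{-3\beta_c(j')/4}}{1-2^{c'-c}}.$$
We have $\prod_{i\ge1}(1-2^{-i})\ge\frac12\left(1-\sum_{i\ge2}2^{-i}\right)=\frac14$. Multiplying over all $j'$, $c$ and $k$ gives
$$\Pr[P\text{ is feasible}]\le\left(4^Ne^{-3B(P)/4}\right)^\lambda\le\left(4e^{-9/4}\right)^{\lambda N}\le2^{-\lambda N}.$$

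It remains to count the patterns. A squad is determined by its block and interval ($KZ\le T^2$ choices), its cell (at most $T$ choices) and its positions (at most $M^h$ choices). So there are at most $2^{9K}M^h\le(8M)^h$ possible squads. A pattern with $N$ jobs consists of $N/h$ squads, so there are at most $(8M)^N=2^{(\lambda-1)N}$ such patterns.

The probability that some pattern with $N\ge1$ and $B(P)\ge3N$ is feasible is thus at most $\sum_{N=1}^n2^{-N}<1$. ∎

Combining these lemmas gives the main result.

**Theorem 16.** *For every power of two $K\ge128$ there is a set of at most $16^K$ jobs, each using at most $K\cdot2^{\gamma\sqrt{\log K}}$ resources, such that on any number $m\ge4^K$ of machines,*
$$\mathrm{OPT}\ge\frac K{512}\,\mathrm{OPT}_{\mathit{prmp}}.$$

*Proof.* Take the instance above with the injections of Lemma 15. Since $D^2+\log K\le K$, it has $n=KMT\le16^K$ jobs and fewer than $2^{K+1}M\le4^K$ lanes. Lemma 14 gives the bound on the resources and shows that $\mathrm{OPT}_{\mathit{prmp}}\le nT$.

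Suppose that some non-preemptive schedule completes at least $n/2$ jobs by time $Z/2$. If such a job $j$ starts at time $s$, then $[2s,2s+2p_j)$ contains an interval $[kp_j,(k+1)p_j)$ with $k$ an integer. Assign this interval to $j$. Jobs that did not overlap before do not overlap now, so we obtain a feasible aligned schedule with at least $n/2$ jobs.

By Lemma 13, it contains a feasible pattern $P$ with
$$N\ge\frac n2-\frac n{256}>\frac{3n}8$$
jobs. By Lemma 15, $B(P)<3N$. Lemma 10 and (1) then give $N<48MZ=3n/8$, a contradiction.

So in every non-preemptive schedule more than $n/2$ jobs complete after time $Z/2$. Hence $\mathrm{OPT}\ge nZ/4=nKT/512$. ∎

**Corollary 17.** *For all $q\ge1$ and $m\ge2$,*
$$\frac1{1024}\min\left\{\frac q{2^{\gamma\sqrt{\log q}}},\ \frac{\log m}2\right\}\ \le\ \Pi(q,m)\ \le\ 8\min\{q+1,\ 1+7\lceil\log8m\rceil\}.$$
*In particular, $\sup_m\Pi(q,m)=q^{1-o(1)}$ as $q\to\infty$. Moreover, for every fixed $\varepsilon>0$ we have $\Pi(q,m)=\Theta(\log m)$ whenever $q\ge(\log m)^{1+\varepsilon}$.*

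*Proof.* The upper bound is Theorem 5. Let $x$ be the minimum on the left. If $x<128$, the lower bound follows from $\Pi(q,m)\ge1$. Otherwise let $K$ be the largest power of two with $K\le x$. Then $K\le q$, so $K\cdot2^{\gamma\sqrt{\log K}}\le q$, and also $4^K\le m$. Theorem 16 gives $\Pi(q,m)\ge K/512\ge x/1024$. The last two claims follow because $2^{\gamma\sqrt{\log q}}=q^{o(1)}$. ∎

The lower bound also persists if a few preemptions per job are allowed. Suppose that every job is processed in at most $k$ parts. Stretch time by a factor $k$ and process each job inside its longest part. This gives a non-preemptive schedule of at most $k$ times the cost. On the instance of Theorem 16, any schedule with at most $k$ parts per job therefore has value at least $\frac K{512k}\mathrm{OPT}_{\mathit{prmp}}$.

## 7 Conclusion

Preemption is useless for $P|\mathit{partition}(q)|\sum_jC_j$ when $q=1$ [12], but it helps already when $q=2$. With sufficiently many machines it can gain a factor $q^{1-o(1)}$. Consequently, no lower bound on the optimum that is also valid for preemptive schedules can certify an approximation ratio $O(q^{1-\varepsilon})$ on all instances, for any fixed $\varepsilon>0$. In terms of the number of machines, $(\log m)^{1+\varepsilon}$ resources per job already give the same order of gain, $\Theta(\log m)$, as arbitrary conflict graphs.

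We have not determined whether $\sup_m\Pi(q,m)$ is linear in $q$. The factor $2^{O(\sqrt{\log q})}$ comes from Lemma 11, and all other steps lose only polylogarithmic factors. Our constants also make Theorem 16 uninformative for small $q$. For two resources per job, Example 1 and Theorem 5 leave a wide gap, and it would be interesting to find the exact value.
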